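# A short proof of the representer theorem and characterization equation for regularized learning in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the representer theorem and the characterization equation of H. Zhang and J. Zhang for regularized learning from finite or infinite samples. Interpolating the norms of two vectors, instead of taking the norm of their interpolant, produces a convex function of one real variable that majorizes the error functional. Its slope at the origin yields the optimality condition, at zero and nonzero points alike. No formula for the derivative of the norm and no subdifferential calculus are needed.

*Keywords:* Generalized semi-inner products; Regularized learning; Representer theorems; Characterization equations

## 1. Introduction

Let $V$ be a complex Banach space with norm $\|\cdot\|$, and let $V^*$ be its dual with norm $\|\cdot\|_*$. Given an increasing homeomorphism $\varphi$ of $\mathbb R_+:=[0,+\infty)$, put $\psi(t):=t/\varphi(t)$ for $t>0$ and $\psi(0):=0$. Following [16], a *compatible generalized semi-inner product* (g.s.i.p.) on $V$ is a function $[\cdot,\cdot]_\varphi:V\times V\to\mathbb C$ such that

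1. $J_\varphi(y):=[\cdot,y]_\varphi$ is a linear functional for each $y\in V$;
2. $[x,x]_\varphi=\varphi^{-1}(\|x\|)$ for all $x\in V$;
3. $|[x,y]_\varphi|\leqslant\varphi([x,x]_\varphi)\,\psi([y,y]_\varphi)$ for all $x,y\in V$.

One exists for every $\varphi$, since $J_\varphi(y)$ may be taken to be a suitable multiple of a norming functional of $y$. The choice $\varphi(t)=\sqrt t$ gives the semi-inner products of Lumer [8].

The notion was designed for the following learning problem. Let $(\Omega,\mathcal F,\mu)$ be a probability space and $\{\nu_\omega:\omega\in\Omega\}$ a bounded subset of $V^*$ such that $\omega\mapsto\nu_\omega(f)$ is measurable for every $f\in V$. Then $(Af)(\omega):=\nu_\omega(f)$ defines a bounded linear operator from $V$ to $L^2_\mu(\Omega)$. Given data $\rho\in L^2_\mu(\Omega)$ and $\lambda>0$, one minimizes

$$\mathcal E(f):=\|Af-\rho\|_{L^2_\mu}^2+\lambda g(\|f\|),\qquad f\in V. \tag{1.1}$$

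Throughout, $g:\mathbb R_+\to\mathbb R_+$ is convex and continuously differentiable, with $g(0)=0$ and $g'(t)>0$ for $t>0$. We fix any compatible g.s.i.p. for the function $\varphi$ determined by

$$\varphi^{-1}(t):=tg'(t), \tag{1.2}$$

and for $f\in V$ we define $\mathcal T_f\in V^*$ by

$$\mathcal T_f(x):=2\int_\Omega\overline{\rho(\omega)-\nu_\omega(f)}\;\nu_\omega(x)\,d\mu(\omega),\qquad x\in V. \tag{1.3}$$

The space $V$ is *strictly convex* if $\|x\|=\|y\|=\|(x+y)/2\|$ forces $x=y$. It is *Gâteaux differentiable* if the function $t\mapsto\|f+tx\|$, $t\in\mathbb R$, is differentiable at $0$ for all $f,x\in V$ with $f\ne0$. Our purpose is to reprove the main theorem of [16] (Theorems 4.3 and 4.4 there), including the existence and uniqueness of the minimizer.

**Theorem 1.1** (Zhang and Zhang). *If $V$ is reflexive, strictly convex and Gâteaux differentiable, then $\mathcal E$ has exactly one minimizer $f_0$, and the following hold.*

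(a) *Representer theorem: $J_\varphi(f_0)$ lies in $\overline{\operatorname{span}}\{\nu_\omega:\omega\in\Omega\}$, the closure being taken in the norm of $V^*$.*

(b) *Characterization equation: a nonzero $f\in V$ is the minimizer if and only if $\lambda J_\varphi(f)=\mathcal T_f$, and $0$ is the minimizer if and only if $\|\mathcal T_0\|_*\leqslant\lambda g'(0)$.*

In [16] it is also assumed that $g'$ maps onto $\mathbb R_+$ and that $\rho$ lies in the range of $A$. We use neither assumption.

The original proof starts from the formula of Giles [6] for the derivative of the norm and transfers it to g.s.i.p. It then obtains (a) by separation and perturbation, and (b) by four separate computations, one for each implication. The shortest route we know in the literature is that of convex analysis. It combines Fermat's rule, the sum rule for subdifferentials, Asplund's identification [1] of the subdifferential of $g(\|\cdot\|)$ with a duality mapping, and the single-valuedness of that mapping on a smooth space. See [11] for Tikhonov functionals and [2] for a subdifferential treatment of general probability measures. That route owes its brevity to the results it quotes. Infinite samples in Fréchet differentiable spaces are treated in [14]. For finite samples, Banach space versions of the classical representer theorem [7] appear in [10,12,13,15].

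Our simplification is to interpolate a vector and its norm separately, as in (3.1) below. This one function of a real variable replaces the four computations of [16]. It also removes the need for Giles's formula, the sum rule and Asplund's theorem, and it supplies the convexity used for existence and uniqueness. Beyond one-variable calculus and the definitions, we use two textbook facts [3, Chapters III and V], and neither enters the optimality conditions in (b):

- **(F1)** A bounded, closed, convex subset of a reflexive Banach space is weakly compact.
- **(F2)** A vector of a normed space lies in the closed linear span of a set $S$ if it is annihilated by every continuous linear functional that annihilates $S$.

The contribution is the arrangement of the argument; its ingredients are classical. Testing a minimizer along segments is the usual way to derive a variational inequality [5, Chapter II]. Treating the norm as a separate variable is the epigraph device of convex optimization, a form of which Duval [4] uses for representer theorems of another kind. For $g(t)=t$, our criterion is of the type obtained by Meyer [9] for total variation denoising. The argument of Section 2 is the familiar reason why a smooth point has only one supporting functional. Existence and uniqueness follow the standard pattern, as in [12].

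Section 2 describes $J_\varphi$ by a minimum property. Section 3 shows that the same property describes the minimizers of $\mathcal E$ and deduces Theorem 1.1.

## 2. A minimum property of generalized semi-inner products

Substituting (1.2) into conditions 2 and 3 gives $J_\varphi(0)=0$ and

$$J_\varphi(f)(f)=g'(\|f\|)\|f\|,\qquad |J_\varphi(f)(x)|\leqslant g'(\|f\|)\|x\|,\qquad f,x\in V. \tag{2.1}$$

Nothing else about g.s.i.p. will be used. For $f\in V$ and $u\in V^*$, set

$$L_{f,u}(x):=g'(\|f\|)\|x\|-\operatorname{Re}u(x),\qquad x\in V.$$

**Proposition 2.1.** *Let $u\in V^*$. The vector $0$ minimizes $L_{0,u}$ if and only if $\|u\|_*\leqslant g'(0)$. If $V$ is Gâteaux differentiable and $f\neq0$, then $f$ minimizes $L_{f,u}$ if and only if $u=J_\varphi(f)$.*

**Proof.** The first claim holds because $L_{0,u}(0)=0$ and $\|u\|_*=\sup_{\|x\|\leqslant1}\operatorname{Re}u(x)$.

For the second, put $v:=J_\varphi(f)$. By (2.1), $L_{f,v}$ is nonnegative and vanishes at $f$, so $f$ minimizes it. Suppose that $f$ also minimizes $L_{f,u}$, and let $x\in V$. The functions $L_{f,u}(f+tx)$ and $L_{f,v}(f+tx)$ of $t\in\mathbb R$ are differentiable at $0$ and have a minimum there. Their difference $\operatorname{Re}\big((v-u)(f+tx)\big)$ therefore has derivative zero at $0$, that is, $\operatorname{Re}\big((v-u)(x)\big)=0$. Applying this to $x$ and $ix$ gives $u=v$. $\square$

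## 3. Applications to regularized learning

For $f,x\in V$ and $t\in[0,1]$, put $z_t:=(1-t)f+tx$ and

$$\tau(t):=\|Az_t-\rho\|_{L^2_\mu}^2+\lambda g\big((1-t)\|f\|+t\|x\|\big). \tag{3.1}$$

The first term is the quadratic polynomial

$$\|Af-\rho\|_{L^2_\mu}^2-t\operatorname{Re}\mathcal T_f(x-f)+t^2\|A(x-f)\|_{L^2_\mu}^2, \tag{3.2}$$

and the second is $\lambda g$ composed with an affine function. Thus $\tau$ is convex and differentiable on $[0,1]$, with $\tau(0)=\mathcal E(f)$ and $\tau(1)=\mathcal E(x)$. Since $g$ is increasing, the triangle inequality and the convexity of $\tau$ give

$$\mathcal E(z_t)\leqslant\tau(t)\leqslant(1-t)\mathcal E(f)+t\,\mathcal E(x). \tag{3.3}$$

We begin with existence and uniqueness.

**Proposition 3.1.** *If $V$ is reflexive then $\mathcal E$ has a minimizer. If $V$ is strictly convex then it has at most one.*

**Proof.** The functional $\mathcal E$ is continuous and nonnegative, and it is convex by (3.3). Its sublevel sets are bounded, because $g(s)\geqslant g'(1)(s-1)$ and $g'(1)>0$. If $V$ is reflexive, the nested nonempty sets $\{\mathcal E\leqslant\inf\mathcal E+1/n\}$, $n\in\mathbb N$, are weakly compact by (F1). They have a common point, which is a minimizer.

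If $f$ and $x$ are both minimizers, then by (3.3) so is $z_{1/2}$, and $\tau$ is constant. Two convex functions with constant sum are affine, so $Ax=Af$ by (3.2). The three minimizers $f$, $x$, $z_{1/2}$ thus have the same image under $A$. As $g$ is strictly increasing, they have the same norm. Strict convexity gives $x=f$. $\square$

The characterization equation is read off from the slope of $\tau$.

**Theorem 3.2.** *The vector $0$ minimizes $\mathcal E$ if and only if $\|\mathcal T_0\|_*\leqslant\lambda g'(0)$. If $V$ is Gâteaux differentiable, then a nonzero $f\in V$ minimizes $\mathcal E$ if and only if $\lambda J_\varphi(f)=\mathcal T_f$.*

**Proof.** Let $f\in V$ be arbitrary, possibly zero, and put $u:=\mathcal T_f/\lambda$. For every $x\in V$, (3.1) and (3.2) give

$$\tau'(0)=\lambda g'(\|f\|)\big(\|x\|-\|f\|\big)-\operatorname{Re}\mathcal T_f(x-f)=\lambda\big(L_{f,u}(x)-L_{f,u}(f)\big).$$

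If $f$ minimizes $\mathcal E$, then $\tau(t)\geqslant\mathcal E(z_t)\geqslant\tau(0)$ on $[0,1]$, so $\tau'(0)\geqslant0$ for every $x$. Conversely, if $\tau'(0)\geqslant0$ for every $x$, then the convexity of $\tau$ gives $\mathcal E(x)=\tau(1)\geqslant\tau(0)=\mathcal E(f)$. Hence $f$ minimizes $\mathcal E$ if and only if it minimizes $L_{f,u}$. Both claims now follow from Proposition 2.1. $\square$

The representer theorem needs no further variational argument.

**Theorem 3.3.** *If $V$ is reflexive and Gâteaux differentiable, then every minimizer $f_0$ of $\mathcal E$ satisfies $J_\varphi(f_0)\in\overline{\operatorname{span}}\{\nu_\omega:\omega\in\Omega\}$.*

**Proof.** By Theorem 3.2, $J_\varphi(f_0)$ equals $\mathcal T_{f_0}/\lambda$ unless $f_0=0$, in which case it is zero. By (1.3), it vanishes at every $x\in V$ at which all the $\nu_\omega$ vanish. Since $V$ is reflexive, every continuous linear functional on $V^*$ is evaluation at some $x\in V$. The claim is therefore (F2), applied in $V^*$. $\square$

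Proposition 3.1 and Theorems 3.2 and 3.3 together prove Theorem 1.1. The table records which assumptions on $V$ each conclusion used.

| Conclusion | Assumptions on $V$ |
|---|---|
| Existence of a minimizer | reflexive |
| Uniqueness of the minimizer | strictly convex |
| Criterion for $0$ to be a minimizer | none |
| Equation for a nonzero minimizer | Gâteaux differentiable |
| Representer theorem | reflexive and Gâteaux differentiable |
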